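# How many trials does overcomplete binomial dictionary learning need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Binomial auto-encoders learn a dictionary $A\in\mathbb R^{n\times p}$ from counts whose log-odds are $s$-sparse combinations of its columns. Their recovery guarantee lets the number of trials $M$ per example tend to infinity. We ask how well the data determine the dictionary when $M$ is finite and the distribution of the codes is unknown. We show that 1) for every finite $M$, almost every dictionary fails to be identifiable, 2) for a random dictionary with polynomially many atoms and a sufficiently large constant $M$, the remaining ambiguity $r$ satisfies
$$\log\log(1/r)=\frac ns\big(\log M+O(1)\big),$$
and 3) the log-odds can be reconstructed from one example with doubly exponentially small bias, simultaneously for all sparse codes. The exponent is governed by the sparsity, even when the number of atoms far exceeds the dimension.

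## 1. Introduction

Counts such as neural spikes are often recorded over repeated trials. Tolooshams et al. (2020) model their log-odds as a sparse combination of atoms and learn the atoms with an auto-encoder. Their theory concerns a dense dictionary with $s<n\le p$, and sends both the number of examples and the number of trials to infinity. They also argue, with support from simulations, that $M$ should be large. This leaves open how much of that requirement comes from the data, as opposed to the training method. Two literatures bear on the question.

In dictionary learning, uniqueness results (Hillar & Sommer, 2015) and analyses of gradient descent (Arora et al., 2015; Nguyen et al., 2019) cover overcomplete dictionaries. They assume linear observations. A binomial observation has only $(M+1)^n$ possible values, so it supplies finitely many equations for a dictionary and an unknown code distribution.

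In statistics, this obstacle is familiar from models with few latent variables (Haberman, 2005). Functional differencing seeks moment conditions that remove the latent distribution, exactly (Bonhomme, 2012) or approximately (Dhaene & Weidner, 2023). The closest result is due to Cui & Xu (2026). For $n$ binary responses, they prove generic non-identifiability and bound the ambiguity by $O(\exp(-c\log^2n))$. Their bound allows other links, intercepts and worst-case loadings, which we do not treat. It requires a fixed latent dimension and loadings of full column rank, so it does not apply to an overcomplete dictionary.

Our contributions are as follows.

**No finite number of trials gives exact recovery.** Non-identifiability holds even within the model of uniform supports and i.i.d. symmetric amplitudes used by Tolooshams et al. (Theorem 3.1).

**A constant number of trials gives doubly exponential accuracy.** For polynomially overcomplete dictionaries, we bound the ambiguity from above and below by quantities of the form $\exp(-(cM)^{n/s})$ (Theorem 3.2).

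**Reconstruction can be almost unbiased.** A single function of the counts, which is not told the support, estimates the log-odds with doubly exponentially small bias (Theorem 3.3).

## 2. Problem Formulation

**Binomial generative model.** The dictionary $A$ has unit columns $a_1,\dots,a_p$. A code $x$ is drawn from a law $\nu$ on vectors with at most $s$ nonzero entries. Given $\eta=Ax$, the counts $y_i\sim\mathrm{Binomial}(M,\mathrm{sigmoid}(\eta_i))$ are independent. With $k=y-\frac M2\mathbf 1$, the likelihood is
$$
\mathsf P_\eta(k)=B_k\frac{e^{\langle k,\eta\rangle}}{Z(\eta)},\qquad B_k=\prod_i2^{-M}\binom M{y_i},\qquad Z(\eta)=\prod_i\cosh^M(\eta_i/2).\tag{1}
$$
Infinitely many examples reveal exactly $P_{A,\nu}=\int\mathsf P_{Ax}\,d\nu(x)$.

**Ambiguity.** Let $\mathrm{err}(A,A')$ be $\max_j|a_j-a_j'|$, minimized over permutations and sign changes of the columns. Define
$$
r_M(A,\nu)=\sup\{\mathrm{err}(A,A'):\ P_{A',\nu'}=P_{A,\nu}\}.
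$$
Here $A'$ is any $n\times p$ matrix with unit columns, and $\nu'$ is any law on $s$-sparse vectors. We impose no incoherence, boundedness or closeness condition on this competing pair.

**Assumptions.** Fix $s\ge1$ and $b\ge1$, and let $n\to\infty$.

- **(A1)** $2s\le p\le n^b$, and the columns of $A$ are independent and uniform on the unit sphere.
- **(A2)** $|x|\le n^b$ almost surely. For every $S\subset[p]$ of size $s$, $\nu$ dominates $n^{-b}$ times Lebesgue measure on some cube $Q_S\subset\mathbb R^S$ of side $n^{-b}$.

For $b$ large enough, (A2) covers uniform supports with i.i.d. amplitudes from a fixed continuous, compactly supported density, rescaled by any power of $p$. It therefore includes the small amplitudes considered by Tolooshams et al.

## 3. Theory for finitely many trials

### 3.1 Exact recovery

The first result holds in fixed dimensions and does not use (A1) or (A2).

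**Theorem 3.1.** *Fix $n\ge2$, $p\ge s\ge1$ and $M\ge1$. Let the support be uniform among sets of size $s$. Let the amplitudes be i.i.d. with an even, compactly supported density that is bounded away from zero on some interval. For almost every $A$, every dictionary sufficiently close to $A$ generates the same law of $y$, for some amplitude density of the same kind.*

Thus no algorithm can guarantee exact recovery in this model without letting $M\to\infty$.

### 3.2 The size of the ambiguity

**Theorem 3.2.** *There is $C_*=C_*(s,b)$ with the following property. Fix $M>C_*$ and assume (A1). With probability tending to one, every $\nu$ satisfying (A2) has*
$$
\exp\big(-(M+2)^{n/s}\big)\ \le\ r_M(A,\nu)\ \le\ \exp\big(-(M/C_*)^{n/s}\big).
$$
*The lower bound holds for every fixed $M\ge1$.*

The theorem includes codes of bounded norm. In that case one example carries a bounded amount of information and does not even reveal its own support.

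### 3.3 Almost unbiased reconstruction

**Theorem 3.3.** *Fix $M>C_*$ and assume (A1). With probability tending to one, there is a function $\widehat\eta(y)$, depending on $A$, such that*
$$
\big|\mathbb E[\widehat\eta(y)\mid x]-Ax\big|\le\exp\big(-(M/C_*)^{n/s}\big)
$$
*for every $s$-sparse $x$ with $|x|\le n^b$.*

Sparsity is essential. Along a coordinate axis, the mean of any statistic is a polynomial of degree at most $M$ in the success probability. Its worst-case bias over all $|\eta|\le1$ therefore does not decrease with $n$.

The upper bounds come from a statement about Laplace transforms. The transform of a measure on the sparse subspaces is a sum of functions of $s$ linear forms each. We show that if this sum vanishes on the grid of counts, it is doubly exponentially small between grid points. Treating each support separately and multiplying the resulting equations would cost on the order of $\binom ps$ trials. Instead, we split the sum into almost orthogonal pieces and prove that the grid samples all pairs of pieces accurately. The **Appendix** contains the proofs.

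## 4. Conclusion

Finitely many trials never identify a generic sparse dictionary, but a constant number determines a random overcomplete one to doubly exponential accuracy.

These are results about the law of the data. They do not give an efficient algorithm, a sample complexity, or a bound on the variance of $\widehat\eta$. We have not optimized $C_*$. The upper bound for $M\le C_*$, the exact base of the inner exponential, and convolutional dictionaries are not covered. The lower rate in Theorem 3.2 allows the competitor to have dependent amplitudes; for i.i.d. competitors we prove only Theorem 3.1.

# Appendix

## A. Conventions and definitions

Except in B.1, $M$ is fixed and $n$ is large. Exponents $C$ in $n^C$ depend only on $s,b$ and may change between lines. Constants in $O(\cdot)$, and constants $c>0$, may also depend on $M$.

- **(D1)** Write $a_j=g_j/|g_j|$ with $g_j$ standard Gaussian. We work on the event, of probability $1-o(1)$, that $\sqrt n/2\le|g_j|\le2\sqrt n$ and $|\langle a_i,a_j\rangle|\le n^{-1/3}$ for all $i\ne j$.
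- **(D2)** For $|T|\le s$, let $U_T=\mathrm{span}\{a_j:j\in T\}$. The number of such sets, including $\emptyset$, is $m\le n^{bs+1}$.
- **(D3)** Let $\mathcal U=\{Ax:\|x\|_0\le s,\ |x|\le n^b\}$.
- **(D4)** Let $e_\kappa(\eta)=e^{\langle\kappa,\eta\rangle}$ and $V_K=\mathrm{span}_{\mathbb R}\{e_k:k\in\mathbb Z^n,\ |k|_\infty\le K\}$. The coordinate vectors of $\mathbb R^n$ are $u_1,\dots,u_n$.
- **(D5)** Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$. For functions, $\|\cdot\|$ is the $L^2(\gamma)$ norm.

We use two standard Gaussian facts (Janson, 1997). Hermite polynomials of degree $\ell$ on a Euclidean space $E$ form a copy of the symmetric tensor power $\mathrm{Sym}^\ell E$. Polynomials of degree at most $w$ satisfy the hypercontractive inequality $\|Q\|_{L^4}\le3^{w/2}\|Q\|_{L^2}$.

## B. Lower bounds

### B.1 Proof of Theorem 3.1

Let the density $g$ be bounded away from zero on an interval $I\subset(0,\infty)$. Perturb it by bounded even functions of integral zero supported on $I\cup-I$. The resulting changes in the law of $k$ lie in the space $Y$ of even vectors with sum zero. We show that the derivative of this map is onto $Y$ for almost every $A$.

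First let all columns equal a unit vector $a$ for which the numbers $\langle k,a\rangle$ are distinct. Suppose $c\in Y$ is orthogonal to the range, and put $f(t)=\sum_kc_k\mathsf P_{ta}(k)$. Then $f*g^{*(s-1)}$ is constant on $I$, and hence on $\mathbb R$ by analyticity.

Since $f'\in L^1$ and $\widehat g$ has isolated zeros, $f$ equals a constant $c_0$. By (1), $\sum_k(c_k-c_0)B_ke^{t\langle k,a\rangle}\equiv0$. Thus $c$ is constant, and so $c=0$.

Choose $\dim Y$ perturbations whose images at this dictionary form a basis. Their Jacobian determinant is a nonzero analytic function on the connected manifold $(S^{n-1})^p$, so it is nonzero almost everywhere. The implicit function theorem finishes the proof, because small perturbations keep the density nonnegative. ∎

### B.2 The lower bound in Theorem 3.2

Let $N=(M+1)^n$, $S=[s]$, $Q=Q_S$ and $\lambda_k=A_S^{\mathsf T}k$. For estimates of the following kind on exponential curves in fixed dimension, see Coman & Poletsky (2010) and Kadyrov & Lawrence (2014).

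**Lemma B.1.** *Fix $\epsilon>0$. With probability $1-o(1)$, every $f(x)=\sum_kc_ke^{\langle\lambda_k,x\rangle}$ with $\max|c_k|=1$ satisfies $\int_Q|f|\ge\exp(-N^{1/s+2\epsilon})$, for every cube $Q$ allowed by (A2).*

*Proof.* By a union bound, with probability $1-o(1)$ the first coordinates of the $\lambda_k$ are $N^{-3}$-separated. Call $k\ne k'$ neighbors if $|\lambda_k-\lambda_{k'}|_\infty\le h:=N^{-1/s-\epsilon}$.

Let $j=\lceil2/\epsilon\rceil$ and $w=(M+1)^{j-1}$. An affine space of dimension $j-1$ contains at most $w$ grid points. Hence a point with $w$ neighbors has $j$ neighbors whose differences from it are linearly independent. Their Gram determinant is at least one, so their inner products with a standard Gaussian vector have joint density at most one. The probability that (D1) holds and such a configuration exists is at most
$$N^{j+1}(4\sqrt n\,h)^{sj}=o(1).$$
We may therefore assume that each point has at most $w$ neighbors.

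Choose $k_0$ with $|c_{k_0}|=1$. With $\mathrm{sinc}\,t=\sin t/t$, set
$$
\Psi(\lambda)=\prod_{i=1}^s\mathrm{sinc}^{n^2}\!\Big(\frac{2(\lambda-\lambda_{k_0})_i}h\Big)\prod_{k\text{ neighbor of }k_0}\frac{\sin(\lambda-\lambda_k)_1}{\sin(\lambda_{k_0}-\lambda_k)_1}.
$$
This function equals one at $\lambda_{k_0}$ and has modulus at most $1/(2N)$ at every other $\lambda_k$. It is the Fourier transform of a measure of total variation at most $(2N^3)^w$, supported in $|t|_\infty\le\tau:=3n^2/h$. Since $|\sum c_k\Psi(\lambda_k)|\ge1/2$, some such $t$ has $|f(it)|\ge e^{-O(n)}$.

Take the Taylor polynomial of $f$ of degree less than $d=\lceil n^2\tau\rceil$ at the center of $Q$. Since $|\lambda_k|_1\le n$, its error at complex sup-distance $\varrho\le2\tau$ is at most $e^{n^C}(en\varrho/d)^d$. By expansion in Legendre polynomials, its modulus at $it$ is at most $O(\tau n^b)^d$ times its average modulus on $Q$. Therefore
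$$
e^{-O(n)}\le O(\tau n^b)^d\,\frac1{|Q|}\int_Q|f|+e^{n^C}O(n\tau/d)^d.
$$
The last term is at most $e^{-d}$, and the claim follows. ∎

By (1) and the lemma, with $\beta=\exp(-N^{1/s+3\epsilon})$,
$$
\int_Q|\langle c,\mathsf P_{Ax}\rangle|\,dx\ge2\beta|c|_\infty\qquad\text{for all }c\in\mathbb R^N.
$$
Obtain $A'$ by moving $a_1$ a distance $\beta^2$ on the sphere. Since $\|\mathsf P_\eta-\mathsf P_{\eta'}\|_1\le M|\eta-\eta'|_1$, the display holds for $A'$ with $\beta$ in place of $2\beta$. Also $\|P_{A,\nu}-P_{A',\nu}\|_1\le n^C\beta^2$.

By duality, there is $g$ with $|g|\le n^C\beta\le n^{-b}$ and
$$\int_Q\mathsf P_{A'x}\,g(x)\,dx=P_{A,\nu}-P_{A',\nu}.$$
Summing over outcomes gives $\int g=0$. Thus $\nu'=\nu+g\,dx$ is a probability law on $s$-sparse vectors with $P_{A',\nu'}=P_{A,\nu}$. Hence $r_M\ge\beta^2$, and a small enough $\epsilon$ gives the bound. ∎

## C. Functions that vanish on the grid

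### C.1 A stable decomposition

Let $w_s=1$ and $w_{j-1}=2w_j+\Delta$, where $\Delta=\lceil3bs+6\rceil$. Let $\mathcal H_T\subset L^2(\gamma)$ consist of polynomials of degree less than $w_{|T|}$ in the variables of $U_T^\perp$, with coefficients that are arbitrary square-integrable functions on $U_T$. Put $\mathcal H=\sum_{|T|\le s}\mathcal H_T$.

Hartz (2012) proved that finite sums of Fock spaces over finite-dimensional subspaces are closed. We need a bound that is uniform over polynomially many subspaces. Allowing higher degrees for smaller sets $T$ provides it.

**Lemma C.1.** *Every $F\in\mathcal H$ can be written as $\sum_TF_T$ with $F_T\in\mathcal H_T$ and $\sum\|F_T\|^2\le2\|F\|^2$.*

*Proof.* Let $\Pi_T$ be the orthogonal projection onto $\mathcal H_T$. If $R\subset T$, a Hermite basis adapted to $U_R\subset U_T$ diagonalizes both $\Pi_R$ and $\Pi_T$. Hence $\Pi_T$ commutes with the projection onto $\mathcal L_T=\overline{\sum_{R\subsetneq T}\mathcal H_R}$.

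Set $\mathcal N_T=\mathcal H_T\cap\mathcal L_T^\perp$. Then $\mathcal H_T\subset\mathcal N_T+\mathcal L_T$, so by induction $\sum\mathcal N_T$ is dense in $\mathcal H$. The spaces $\mathcal N_T$ for distinct nested sets are orthogonal.

Now let $T,T'$ be incomparable, and write $R=T\cap T'$, $w=w_{|T|}$ and $w'=w_{|T'|}$. Both projections preserve each summand of
$$L^2(\gamma)=\bigoplus_\ell L^2(U_R)\otimes\mathrm{Sym}^\ell(U_R^\perp).$$
The spaces $\mathcal N_T$ and $\mathcal N_{T'}$ lie in the summands with $\ell\ge w_{|R|}\ge w+w'+\Delta$.

Let $E,E'$ project onto $U_T\cap U_R^\perp$ and $U_{T'}\cap U_R^\perp$. By (D1), $\|EE'\|=O(n^{-1/3})$. On the $\ell$th summand, $\Pi_T$ is the sum, over $I\subset[\ell]$ with $|I|<w$, of the tensor product that has $1-E$ in the positions of $I$ and $E$ elsewhere. Thus on these summands
$$
\|\Pi_T\Pi_{T'}\|\le(\ell+1)^{w+w'}\|EE'\|^{\ell-w-w'}=O(n^{-\Delta/3})\le\frac1{2m},
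$$
uniformly in $\ell$. It follows that $\|\sum F_T\|^2\ge\frac12\sum\|F_T\|^2$ whenever $F_T\in\mathcal N_T$. So $\sum\mathcal N_T$ is closed and equals $\mathcal H$. ∎

### C.2 Restriction to a box

From now on, write
$$\lambda_j=\langle a_j,z\rangle,\qquad\Omega_\rho=\{z:\max_j|\lambda_j|\le\rho\},\qquad\|F\|_\rho=\|F1_{\Omega_\rho}\|.$$
Let $\delta=1/(npm)$ and $L=C_1\sqrt{\log n}$. Call $F_T\in\mathcal H_T$ *localized* if it vanishes unless $|\lambda_T|_\infty\le2L$. This is no restriction when $T=\emptyset$.

Given such a $\lambda_T$, each $\lambda_j$ with $j\notin T$ is Gaussian with mean $o(1)$ and variance at most one. Conditional Cauchy–Schwarz and hypercontractivity give, for localized $F_T$,
$$
\|F_T1_{|\lambda_j|>t}\|\le O(e^{-t^2/16})\|F_T\|\le\delta\|F_T\|\qquad(j\notin T,\ t\ge L-1),\tag{2}
$$
where we fix $C_1(s,b)$ large enough for the last inequality. Also
$$
\|F_T(\cdot+v)\|\le O(1)\,e^{O(L|v|)}\|F_T\|\qquad(|v|\le1).\tag{3}
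$$
Indeed, a shift within $U_T$ changes the density on the support by a factor $e^{O(L|v|)}$. A shift within $U_T^\perp$ costs a constant, again by Cauchy–Schwarz and hypercontractivity.

**Lemma C.2.** *Let $F\in\mathcal H$ and $L\le\rho\le L+2$. There are $F_T\in\mathcal H_T$, supported in $|\lambda_T|_\infty\le\rho$, such that $F=\sum F_T$ on $\Omega_\rho$ and $\|F_T\|\le3\|F\|_\rho$.*

*Proof.* Truncating any decomposition gives a family with the required support and sum. Let $X$ be the infimum of $\max_T\|F_T\|$ over these families. For a family with value $X'$, (2) gives $\|\sum F_T\|\le\|F\|_\rho+X'/n$. Apply Lemma C.1 to this sum and truncate again. Letting $X'\downarrow X$ gives $X\le\sqrt2(\|F\|_\rho+X/n)$, which suffices. ∎

Together with (3), the lemma gives
$$
\|F(\cdot+v)\|_\rho\le nm\|F\|_{\rho+|v|}\qquad(F\in\mathcal H,\ |v|\le1,\ L\le\rho\le L+1).\tag{4}
$$

### C.3 Sampling on the grid

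For every integer $w_*$ there is $C_0\ge5$ with the following property. For each $\sigma\ge C_0$, some symmetric law $\pi_0$ on $\sigma^{-1}\mathbb Z\cap[-C_0,C_0]$ has all atoms at most $1/\sigma$ and matches the standard Gaussian moments through order $w_*$.

To construct it, give each point $1/\sigma$ times the Gaussian density. The moment errors tend to zero as $C_0\to\infty$, uniformly in $\sigma\ge C_0$. Correct them by adding $Q(z)/\sigma$ at the points of $[-1,1]$, with $Q$ an even polynomial of degree at most $w_*$. The matrix of this linear system tends to a nonsingular Gram matrix. Hence $Q\to0$, and the weights remain in $[0,1/\sigma]$.

Put $\pi=\pi_0^{\otimes n}$. The next lemma is an operator form of the equidistribution of random subset sums; compare Erdős & Rényi (1965) and Becchetti et al. (2022).

**Lemma C.3.** *Fix $d$ and $w\le w_*$. Let $W:\mathbb R^d\to(0,1]$ be nonrandom, with $\int W^2\le(\sigma/2)^n$. Let $\Gamma\in\mathbb R^{n\times d}$ be standard Gaussian. With probability $1-O(e^{-n^c})$, for all continuous real $f,f'\in L^2(\mathbb R^d)$ and all $|\alpha|\le w$,*
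$$
\big|(\mathbb E_\pi-\mathbb E_\gamma)[z^\alpha f(\Gamma^{\mathsf T}z)f'(\Gamma^{\mathsf T}z)]\big|\le n^{2-(w_*-w)/4}\,\|\widehat f/W\|_2\|\widehat{f'}/W\|_2 .
$$

*Proof.* Let $\varphi$ be the characteristic function of $\pi_0$. There are polynomially many $\alpha$, so we may fix one. By Fourier inversion, it suffices to bound the operator with kernel
$$
W(t)W(t')\,(\mathbb E_\pi-\mathbb E_\gamma)[z^\alpha e^{i\langle z,\Gamma u\rangle}],\qquad u=t-t'.
$$
We split the kernel according to $|u|$.

*The range $|u|\le n^{-1/3}$.* With the stated probability, all rows of $\Gamma$ have norm at most $n^{1/12}$, so $|\Gamma u|_\infty\le n^{-1/4}$. Both expectations factor over coordinates. Corresponding factors differ by $O(n^{-(w_*-w)/4})$, and all but $w$ of them have modulus at most one. Young's inequality bounds this part by $O(n^{1-(w_*-w)/4})$.

*The range $n^{-1/3}<|u|\le1$, and the remaining Gaussian term.* For standard normal $\xi$ and $0\le v\le1$, we have $\mathbb E|\varphi(v\xi)|\le1-cv^2$. So the $\pi$ term has expected modulus $O(e^{-cn|u|^2})$ in this range. The $\gamma$ term has expected modulus $O((1+|u|^2)^{-(n-w)/2})$ for every $u$. Integrate in $u$ and apply the inequalities of Markov and Young. These parts have norm $O(e^{-cn^{1/3}})$ with the stated probability.

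*The $\pi$ term for $|u|>1$.* Condition on $w$ coordinates of $z$ that include those in $\alpha$. This multiplies the operator by a bounded number and conjugates it by a unitary multiplication. It remains to bound the symmetric kernel
$$
\mathcal K(t,t')=W(t)W(t')\,1_{|t-t'|>1}\prod_{i=1}^{n-w}\varphi(\langle\Gamma_i,t-t'\rangle),
$$
where $\Gamma_i$ are the remaining rows. For even $\ell$, with cyclic indices,
$$
\mathbb E\,\mathrm{tr}\,\mathcal K^\ell=\int\Phi(t)^{n-w}\prod_{j=1}^\ell W(t_j)^2\,1_{|t_j-t_{j+1}|>1}\,dt,
$$
where
$$
\Phi(t)=\mathbb E\prod_j\varphi(\langle\Gamma_1,t_j-t_{j+1}\rangle)=\mathbb E_{z_1,\dots,z_\ell\sim\pi_0}\exp\Big(-\tfrac12\Big|\sum_j(z_j-z_{j-1})t_j\Big|^2\Big)\ge0.
$$

On the domain of integration, Hölder's inequality gives $\Phi\le\beta_\ell:=\sup_{v\ge1}\mathbb E|\varphi(v\xi)|^\ell$. The function $\varphi$ is periodic and has modulus less than one almost everywhere. The density of $v\xi$ modulo the period is bounded uniformly in $v\ge1$. Therefore $\beta_\ell\to0$ as $\ell\to\infty$.

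Use this bound for $n_1=\lfloor n\log_\sigma(3/2)\rfloor$ factors of $\Phi$, and then drop the indicators. For the other $n_2=n-w-n_1$ factors, write
$$
\Phi^{n_2}=\mathbb E\exp\Big(-\tfrac12\Big\|\sum_j(Y_j-Y_{j-1})t_j^{\mathsf T}\Big\|_F^2\Big),\qquad Y_j\overset{\text{iid}}\sim\pi_0^{\otimes n_2}.
$$
Suppose the affine span of the $Y_j$ has dimension $q$. Then $q$ of the differences have Gram determinant at least $\sigma^{-2q}$, and the Gaussian integral over their variables $t_j$ is $O_\ell(1)$. The other variables contribute at most $V^{\ell-q}$, where $V=(\sigma/2)^n$.

For the span to have dimension $q$, exactly $\ell-1-q$ points must lie in the affine span of their predecessors. A point of such a span is determined by at most $\ell$ of its coordinates, as in Odlyzko (1988). Each of these events therefore has conditional probability at most $\sigma^{-(n_2-\ell)}\le1/V$. Summing over $q$ gives
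$$
\mathbb E\|\mathcal K\|^\ell\le\mathbb E\,\mathrm{tr}\,\mathcal K^\ell\le O_\ell(1)\,V\beta_\ell^{n_1}\le e^{-2n}
$$
for a sufficiently large fixed $\ell$. Hence $\|\mathcal K\|\le e^{-n/\ell}$ with probability at least $1-e^{-n}$. ∎

Set
$$D=(\sigma/3)^{n/s},\qquad h=(nm)^{-3}/D.$$
Let $\theta$ be the law of $hv/\sqrt n$, where the entries of $v\in\mathbb R^n$ are i.i.d. with a fixed smooth even density supported in $[-1,1]$. Let $\Theta$ denote convolution with $\theta$; it averages over shifts of length at most $h$.

Let $\chi:\mathbb R\to[0,1]$ be a $1$-Lipschitz function that equals one for $L\le|\lambda|\le n$ and vanishes for $|\lambda|\le L-1$ and $|\lambda|\ge n+1$.

**Lemma C.4.** *If $w_*=w_*(s,b)$ is large enough, then with probability $1-o(1)$, all real localized $F_T,F'_{T'}$ and all $j\notin T$ satisfy*
$$
\big|(\mathbb E_\pi-\mathbb E_\gamma)[\Theta F_T\,\Theta F'_{T'}]\big|\le\delta^2\|F_T\|\|F'_{T'}\|,
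$$
$$
\big|(\mathbb E_\pi-\mathbb E_\gamma)[(\chi(\lambda_j)\Theta F_T)^2]\big|\le\delta^2\|F_T\|^2.
$$

*Proof.* Apply Lemma C.3, with $d=2s$ and $w=2w_0$, to $(g_j)_{j\in R}$ for every set $R$ of size $2s$. Use the weight
$$
W(t)=\max_{T\subset R,\ |T|\le s}(1+h|t_T|/n)^{-s}\prod_{j\in R\setminus T}(1+|t_j|)^{-1}.
$$
It satisfies $\int W^2=O((n/h)^s)\le(\sigma/2)^n$.

Expand $F_T$ in Hermite polynomials on $U_T^\perp$, and expand those in monomials of $z$. The density of $\lambda_T$ is at least $n^{-C}$ on the support. Hence
$$
F_T=\sum_{|\alpha|<w_0}z^\alpha f_\alpha\big((\langle g_j,z\rangle)_{j\in T}\big),\qquad\|f_\alpha\|_{L^2(\mathbb R^T)}\le n^C\|F_T\|.
$$
For $|\beta|<w_0$, the Fourier transform of $v^\beta d\theta(v)$ at $\xi$ is $O((1+h|\xi|/n)^{-s})$, as one sees from the largest coordinate of $\xi$. Also $|\sum_{j\in T}t_jg_j|\ge|t|$. Thus $\Theta F_T$ has an expansion of the same form, with
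$$\|(1+h|t|/n)^s\widehat f_\alpha\|_2\le n^C\|F_T\|.$$

Choose $R$ containing $T\cup T'$, or $T\cup\{j\}$ for the second claim. In each variable of $R$ on which a coefficient does not depend, insert a $1$-Lipschitz cutoff that equals one for $|\lambda|\le n$ and zero for $|\lambda|\ge n+1$. For the second claim, use $\chi$ in the variable $j$.

The inserted cutoffs do not affect $\pi$, whose support lies in $|z|\le n$. By (2) and (3), they change the Gaussian expectation by $O(e^{-cn^2})$ times the product of the norms. The resulting coefficients satisfy $\|\widehat f/W\|_2\le n^C\|F_T\|$.

The total relative error is thus at most $n^{C-w_*/4}$, with $C$ independent of $w_*$ and $\sigma$. Choose $w_*$ so that this is at most $\delta^2$. ∎

### C.4 The approximation estimate

We have now fixed $w_*$, and hence $C_0$, in terms of $s,b$. Set
$$C_*=32C_0^2,\qquad\sigma=M/(8C_0),\qquad K=\lfloor M/8\rfloor.$$
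For $M>C_*$ we have $\sigma\ge C_0$ and $M/C_*\le\sigma/4$. The support of $\pi$ consists of points $k/\sigma$ with $k\in\mathbb Z^n$ and $|k|_\infty\le K$.

**Proposition C.5.** *With probability $1-o(1)$, for every real $|\kappa|\le n$ there is $f_\kappa\in V_K$ such that $|f_\kappa-e_\kappa|\le\varepsilon:=e^{-D/n^2}$ on $\mathcal U$.*

*Proof.* Let $\omega$ be a signed measure on $\mathcal U$, of total variation at most one, that annihilates $V_K$. Then
$$F(z)=\int e^{\sigma\langle z,\eta\rangle}\,d\omega(\eta)$$
vanishes on the support of $\pi$. By the Hahn–Banach theorem, it suffices to prove $|F(z)|\le\varepsilon$ for $|z|\le n$.

Define $G$ in the same way, after dividing $d\omega(\eta)$ by $\int e^{\sigma\langle v,\eta\rangle}d\theta(v)\ge1$. Then $G\in\mathcal H$ and $\Theta G=F$. Moreover, $\|G(\cdot+v)\|\le e^{n^C}$ for complex $|v|\le1$. We claim that
$$\|G\|_L\le e^{-D/2}.\tag{5}$$
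Suppose not. Choose $\rho\ge L$ to maximize $e^{-D\rho}\|G\|_\rho$, and let $X=\|G\|_\rho$. Then $X>e^{-D/2}$, $\rho\le L+1$, and
$$\|G\|_{\rho+t}\le e^{Dt}X\qquad(t\ge0).\tag{6}$$

*Step 1: smoothing changes $G$ little.* For a real unit vector $v$, the function
$$\psi(t)=\log\frac{\|G(\cdot+tv)\|_\rho}{nmX}$$
is subharmonic in $t\in\mathbb C$. It is at most $D$ on the unit disc. By (4) and (6), it is at most $D|t|$ on $[-1,1]$.

Put $a=1/\log D$. In the upper half-disc, $\mathrm{Re}(-it)^{1-a}\ge a|t|^{1-a}$. The maximum principle, applied to each half-disc, gives $\psi(t)\le a^{-1}D|t|^{1-a}$. In particular, $\psi\le e^2$ when $|t|\le1/(D\log D)$.

Cauchy's estimate now gives, for $|t|\le h$,
$$\|G(\cdot+tv)-G\|_\rho=O(nm\,hD\log D)\,X=o(X).$$
Averaging over $\theta$ yields $\|F\|_\rho\ge X/2$.

*Step 2: truncate across a shell of small mass.* Apply Lemma C.2 at radius $\rho+1/D$. By (6), the components satisfy $\|G_T\|\le3eX$.

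The interval $[\rho,\rho+1/D]$ contains $\lfloor(nm)^3/2\rfloor$ disjoint intervals $(\rho',\rho'+2h]$. For one of them, all the functions
$$G_T^{\rm sh}=G_T\,1_{\rho'<|\lambda_T|_\infty\le\rho'+2h}$$
have norm $O(X/(nm))$. Put
$$G_T^{\rm in}=G_T\,1_{|\lambda_T|_\infty\le\rho'},\qquad H=\Theta\sum_T(G_T^{\rm in}+G_T^{\rm sh}).$$
Then $H=F$ pointwise on $\Omega_{\rho'+h}$, so $\|H\|\ge X/2$. The first part of Lemma C.4 gives
$$\mathbb E_\pi H^2\ge X^2/4-o(X^2).\tag{7}$$

*Step 3: use the zeros.* At points of the support of $\pi$ inside $\Omega_{\rho'+h}$, we have $H=F=0$. Outside $\Omega_{\rho'+h}$, the function $\Theta G_T^{\rm in}$ can be nonzero only if $|\lambda_j|>L$ for some $j\notin T$. Consequently,
$$
\|H\|_{L^2(\pi)}\le\sum_T\|\Theta G_T^{\rm sh}\|_{L^2(\pi)}+\sum_T\sum_{j\notin T}\|\chi(\lambda_j)\Theta G_T^{\rm in}\|_{L^2(\pi)}.
$$
By Lemma C.4, (2) and (3), the right side is $O(X/n)+O(mp\delta X)=o(X)$. This contradicts (7) and proves (5).

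*Step 4: pass to pointwise values.* On the ball $|z|\le3$, which lies in $\Omega_L$, both $G$ and its gradient are bounded by $e^{n^C}$. For $|z|\le2$, integrating over a ball of radius $e^{-n^C}|G(z)|/2$ about $z$ gives
$$|G(z)|^{n+2}\le e^{n^C}\|G\|_L^2.$$
Thus $|F(z)|\le e^{-D/(2n)}$ for $|z|\le1$.

For $|z|\le n$, apply the two-constants theorem to $t\mapsto F(tz)$ on the disc $|t|<2$ slit along $[-1/n,1/n]$. The function is bounded by $e^{n^C}$, and the slit has harmonic measure at least $c/\log n$ from $t=1$. Hence
$$|F(z)|\le\exp\big(n^C-cD/(n\log n)\big)\le\varepsilon.\qquad∎$$

## D. Upper bounds

Call a quantity *tiny* if it is at most $\exp(-D/n^C)$. A tiny quantity stays tiny when multiplied by $e^{n^C}$ or raised to the power $n^{-C}$. For large $n$ it is smaller than $\exp(-(M/C_*)^{n/s})$.

Counts from $8K$ trials can be obtained from $y$ by hypergeometric subsampling, which does not involve the parameters. Equality of laws is preserved under this operation, and an estimator can be averaged over it. We therefore use (1) with $8K$ trials.

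### D.1 Proof of Theorem 3.3

We have $Z=\sum_kB_ke_k$ and $\sum_kB_k=1$. With $q=\varepsilon^{-1/2}$, the function $\eta_iZ$ differs on $\mathcal U$ by a tiny amount from
$$q\sum_kB_k(e_{k+u_i/q}-e_k).$$
By Proposition C.5, it therefore differs by a tiny amount from some $f=\sum c_ke_k\in V_K$. The statistic $\widehat\eta_i=c_k/B_k$, with $c_k=0$ for $|k|_\infty>K$, has mean $f/Z$. Since $Z\ge1$, its bias is tiny. ∎

### D.2 Equal laws have almost equal moments

Suppose $P_{A,\nu}=P_{A',\nu'}$. Let $\mu$ and $\mu'$ be the laws of $Ax$ and $A'x'$, each multiplied by $1/Z$. By (1), they give equal integrals to every function in $V_{4K}$.

**Lemma D.1.** *Let $\ell=2\binom ps$. For all $|\alpha|\le\ell$, the quantity $|\int\eta^\alpha\,d(\mu-\mu')|$ is tiny.*

*Proof.* We first show that the approximations of Proposition C.5 remain accurate under $\mu'$. Take $f_0=1$ and $f_{u_i}=e_{u_i}$. Let $q$ be a power of two within a factor two of $\varepsilon^{-1/(20\ell)}$, and fix $\kappa=\alpha/q$.

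Consider the defects $f_vf_{v'}-f_{v+v'}$ for the following pairs:

- $v=v'=2^{-j}u_i$, for $i\le n$ and $1\le j\le1+\log_2q$;
- the successive pairs (partial sum, next step) along a path from $0$ to $\kappa$ with $|\alpha|$ steps of the form $u_i/q$.

There are at most $e^{n^C}$ defects. Each is at most $e^{n^C}\varepsilon$ on $\mathcal U$, and its square lies in $V_{4K}$. Its $L^2(\mu')$ norm is therefore at most $e^{n^C}\varepsilon$. For the same reason, $f_\kappa^2$ and $e^{\pm2\eta_i}$ have $\mu'$-integrals at most $e^{n^C}$.

By Markov's inequality, outside a set of $\mu'$-measure at most $e^{n^C}\varepsilon^{1/4}$, all defects are at most $\varepsilon^{1/2}$ and $e^{|\eta|_\infty}\le\varepsilon^{-1/4}$. At such a point, the real ratios $R_v=f_v/e_v$ satisfy
$$|R_vR_{v'}-R_{v+v'}|\le\zeta:=\varepsilon^{1/4}$$
for all the listed pairs.

For $j\le\log_2q$, the number $R_{2^{-j}u_i}$ is within $\zeta$ of a square, so it is at least $-\zeta$. If $|R^2-1|\le3\zeta$ and $R\ge-\zeta$, then $|R-1|\le2\zeta$. Starting from $R_{u_i}=1$, induction gives $|R_{u_i/q}-1|\le2\zeta$. Following the path then gives $|R_\kappa-1|\le6\ell\zeta$.

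On the exceptional set we use Cauchy–Schwarz. Altogether, $\int|f_\kappa-e_\kappa|\,d\mu'\le e^{n^C}\varepsilon^{1/8}$. Since $f_\kappa$ has equal integrals under $\mu$ and $\mu'$,
$$
\Big|\int e_{\alpha/q}\,d(\mu-\mu')\Big|\le e^{n^C}\varepsilon^{1/8}\qquad(|\alpha|\le\ell).\tag{8}
$$

The function $\prod_i(q(e^{\eta_i/q}-1))^{\alpha_i}$ is a combination of the exponentials in (8). The absolute values of its coefficients sum to at most $(2q)^\ell\le e^{n^C}\varepsilon^{-1/20}$. It differs from $\eta^\alpha$ by at most $q^{-1}e^{n^C}e^{2|\eta|_\infty}$, whose integral under either measure is tiny. ∎

### D.3 The upper bound in Theorem 3.2

Let $U'_S$ be the span of the columns of $A'$ indexed by $S$. The polynomial
$$\prod_{|S'|=s}\mathrm{dist}(\eta,U'_{S'})^2$$
has degree $\ell$, and the absolute values of its coefficients sum to at most $e^{n^C}$. It vanishes $\mu'$-almost everywhere. By Lemma D.1, its integral under $\mu$ is tiny.

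Fix $S$ of size $s$, and let
$$d_S=\min_{S'}\max_{|x|=1}\mathrm{dist}(A_Sx,U'_{S'}).$$
For each $S'$, a top singular vector $v_{S'}$ satisfies $\mathrm{dist}(A_Sx,U'_{S'})\ge d_S|\langle v_{S'},x\rangle|$. For a suitable $C$, the slabs $|\langle v_{S'},x\rangle|\le n^{-C}$ together cover at most half of $Q_S$. By (A2), and because $Z\le e^{n^C}$ on $\mathcal U$, the integral above is at least $e^{-n^C}d_S^\ell$. Hence $d:=\max_Sd_S$ is tiny.

Since $\dim U'_{S'}\le s$, every $U_S$ is within $O(d)$ of some $s$-dimensional $U'_{S'}$, in the operator norm of orthogonal projections. By (D1), distinct $U_S$ are a constant distance apart. The matching is therefore a bijection.

Fix a column $a'_j$. Let $\mathcal F_j$ be the family of the $\binom{p-1}{s-1}$ sets $S$ matched to sets containing $j$. For each $S\in\mathcal F_j$, there is $x^S$ supported on $S$ with $|a'_j-Ax^S|=O(d)$. Any $2s$ columns of $A$ are almost orthonormal, so the vectors $x^S$ agree up to $O(d)$. Thus $a'_j$ is within $O(d)$ of $U_T$, where $T=\bigcap_{S\in\mathcal F_j}S$.

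The set $T$ is nonempty because $|a_j'|=1$. Only $\binom{p-|T|}{s-|T|}$ sets of size $s$ contain $T$. This forces $T=\{i\}$ for some $i$, with $\mathcal F_j$ consisting of all the sets that contain $i$. Distinct $j$ have distinct families, and hence distinct $i$.

After a permutation and sign changes, each $a'_j$ is therefore within $O(d)$ of $a_j$. All estimates are uniform in $\nu$, $A'$ and $\nu'$, so $r_M(A,\nu)$ is tiny. ∎
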